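# Private Non-Stationary Bandits: Optimal Regret and the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the optimal dynamic regret of differentially private bandits whose reward distributions change over time. For $K$ arms, $T$ rounds, at most $S$ changes and total variation at most $V\le S$, it is the smaller of $T$ and
$$\sqrt{KT}+\frac K\varepsilon+\min\left\{\sqrt{KST},\,(KV)^{1/3}T^{2/3}\right\}+\sqrt{\frac{KVT}{\varepsilon}}.$$
The upper bound holds under pure privacy and the lower bound under approximate privacy. In particular, a single change turns the additive cost of privacy into a factor of $1/\sqrt\varepsilon$. We also determine the cost of not knowing $S$ and $V$. Any private algorithm with regret $B\ge K/\varepsilon$ on stationary instances suffers $\Omega(KT/(\varepsilon B))$ on some instance with one change, and a one-parameter family of algorithms matches every private algorithm for all $(S,V)$ at once. The upper bounds come from a black-box reduction that also applies to linear bandits and to jointly private reinforcement learning.

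## 1 Introduction

In the non-stationary bandit problem, a learner pulls one of $K$ arms in each of $T$ rounds and observes only the reward of that arm. Arm $i$ has mean reward $f_t(i)\in[0,1]$ in round $t$. If $o_t$ is the arm pulled, the learner's *dynamic regret* is
$$\mathrm{DR}=\mathbb E\sum_{t=1}^T\Big(\max_i f_t(i)-f_t(o_t)\Big).$$
Two standard measures of change are the number $S$ of rounds with $f_t\ne f_{t+1}$ and the variation $V=\sum_t\|f_t-f_{t+1}\|_\infty$. The optimal regret is $\tilde\Theta(\sqrt{KT}+\min\{\sqrt{KST},(KV)^{1/3}T^{2/3}\})$, and it can be attained without knowing either quantity [6, 9, 11, 27].

Preferences drift in recommendation, and treatment effects drift in long clinical studies. In both, each reward describes a person, so the learner's choices should be differentially private. The cost of this requirement is understood in two neighboring problems. For stationary bandits, $\varepsilon$-privacy adds $\tilde\Theta(K/\varepsilon)$ to the regret [23, 24]. For changing distributions with full feedback, it adds $\tilde O(S/\varepsilon)$ [2]. One might therefore expect the rate $\sqrt{KST}+KS/\varepsilon$ for non-stationary bandits.

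To our knowledge, the true rate was unknown. The best general bound available from existing tools comes from batching [3], which repeats each pull $1/\varepsilon$ times and passes a noisy average to a non-private algorithm. This replaces $K$ by $K/\varepsilon$ throughout the non-private bound. We show that the additive guess is false, that batching is suboptimal in general, and that privacy makes full adaptation to the amount of change impossible.

### 1.1 Our Contributions

For $0\le V\le S$, let $\mathrm{DR}_{\mathcal A}(S,V)$ be the worst-case dynamic regret of $\mathcal A$ over instances with at most $S$ changes and variation at most $V$. Define
$$\Phi(S,V)=\sqrt{KT}+\frac K\varepsilon+\min\left\{\sqrt{KST},(KV)^{1/3}T^{2/3}\right\}+\sqrt{\frac{KVT}\varepsilon}.$$

**The minimax rate.** The optimal private regret is $\tilde\Theta(\min\{T,\Phi(S,V)\})$ (Corollary 4.3 and Theorem 5.3). The cost of privacy depends on the total size of the changes and not on their number. Abrupt changes cost a factor of $1/\sqrt\varepsilon$. Under a variation budget $V\ge1$ alone, privacy is free once $\varepsilon\ge(KV/T)^{1/3}$. For example, with constant $K$ and $V$ and with $\varepsilon=T^{-1/3}$, our regret is $\tilde O(T^{2/3})$, whereas batching gives $\tilde O(T^{7/9})$.

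**The price of adaptation.** For every $B\ge\sqrt{KT}+K/\varepsilon$, we give an efficient $\varepsilon$-private algorithm that knows neither $S$ nor $V$ and has regret
$$\tilde O\left(B+\Phi(S,V)+\frac{KT\min\{V,1\}}{\varepsilon B}\right).$$
One choice of $B$ is minimax optimal for all $S\ge V\ge1$. The last term cannot be removed (Theorem 5.4). For $T\ge K/\varepsilon^2$, an algorithm that is optimal on stationary instances can be made to suffer $\Omega(\sqrt{KT}/\varepsilon)$ by one change. Up to logarithms, every private algorithm is dominated by a member of our family (Corollary 5.5).

**A black-box reduction.** Theorem 3.2 takes any private algorithm with regret $\sqrt{aT}+b$ in nearly stationary environments and makes it track changes. The reduction looks only at private sums of rewards. We apply it to linear bandits and to tabular reinforcement learning.

| Setting | Upper bound by batching | Upper and lower bound (this work) |
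|---|---|---|
| $S\ge1$ changes of any size | $\sqrt{KST/\varepsilon}$ | $\sqrt{KST/\varepsilon}$ |
| Unknown variation $V\ge1$ | $(KV/\varepsilon)^{1/3}T^{2/3}$ | $(KV)^{1/3}T^{2/3}+\sqrt{KVT/\varepsilon}$ |
| One change, known size bound $V\le1$ | $\sqrt{KT/\varepsilon}$ | $\sqrt{KT}+K/\varepsilon+\sqrt{KVT/\varepsilon}$ |
| One change, stationary regret $B$ | — | $B+KT/(\varepsilon B)$ |

*Table 1: Dynamic regret, without logarithmic factors and the cap at $T$. In the first row, the new result is the lower bound.*

### 1.2 Related Works

**Private Bandits and Online Learning.** Stationary private bandits are treated in [7, 23, 24], and jointly private reinforcement learning in [21, 26]. Joint privacy hides a user's own action and can be cheaper even without contexts [29]. Static regret for private adversarial bandits is studied in [3, 28]. Gajane [13] considers changing environments under the more restrictive local model. With full feedback, the optimal static regret against oblivious adversaries is $\tilde O(\sqrt T+1/\varepsilon)$ [1]. Asi, Raman and Saha [2] handle shifting distributions by privately testing the learner's regret and restarting when it is large. We also restart after a private test, and each user likewise takes part in only one run. Their test uses the losses of all experts, which a bandit learner does not see.

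**Non-private Non-stationary Bandits.** Optimal rates for known $S$ or $V$ appear in [5, 9, 14], and adaptive algorithms in [6, 11]. Closest to our upper bound is the MASTER reduction of Wei and Luo [27]. We use its random multi-scale schedule and its way of splitting the regret at an optimistic value. In MASTER, the additive term $b$ multiplies the leading terms, and absorbing $b$ into $a$ only recovers the batching rate. Our main new step is to weight each alarm by the size of the change that it certifies, and to set the exploration rate from the total weight. Testing whether confidence intervals intersect is a known device [15, 18, 25].

Our lower bounds use the hidden-window construction of Garivier and Moulines [14], who proved a non-private trade-off between stationary and non-stationary regret. Private change-of-measure bounds are usually obtained by coupling [7, 16, 24]. We use the Margulis–Russo formula [19, 22] instead, which handles adaptive sampling when $\delta>0$.

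## 2 Preliminaries

Throughout, $T\ge2$ is known and $0<\varepsilon\le1$. The notation $\tilde O$ hides factors polylogarithmic in $T$ and in the dimensions of the problem.

### 2.1 Non-stationary Environments and Dynamic Regret

An *environment* $M$ is a distribution over user data. A sequence $M_1,\dots,M_T$ is fixed in advance, and the users $z_t\sim M_t$ are independent. In round $t$, the learner applies a policy $\pi_t$ to user $t$. This produces an output $o_t$ (the actions taken), some feedback, and an observed reward $r_t=r(o_t,z_t)\in[0,1]$. For bandits, $z_t$ is a vector of rewards, $\pi_t=o_t$ is an arm, and the only feedback is $r_t=z_t(o_t)$.

Let $f_M(\pi)$ be the mean reward of $\pi$ under $M$, and let $f_M^*=\sup_\pi f_M(\pi)$. We write $f_t$ and $f^*_t$ when $M=M_t$. The dynamic regret is $\mathrm{DR}=\mathbb E\sum_t(f_t^*-r_t)$.

Change is measured by a pseudometric $D\le1$ that satisfies $|f_M^*-f_{M'}^*|\le D(M,M')$. Put
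$$V=\sum_{t<T}D(M_t,M_{t+1}),\qquad S=\#\{t<T:D(M_t,M_{t+1})>0\},\qquad\omega(I)=\max_{s,t\in I}D(M_s,M_t).$$
Our statements about bandits use $D(M,M')=\|f_M-f_{M'}\|_\infty$.

### 2.2 Differential Privacy

**Definition 2.1.** An algorithm is $(\varepsilon,\delta)$-differentially private (DP) if, for all user sequences $z,z'$ that differ in one position $t$ and all events $O$,
$$\mathbb P_z[o_{1:T}\in O]\le e^\varepsilon\,\mathbb P_{z'}[o_{1:T}\in O]+\delta.$$
We write $\varepsilon$-DP when $\delta=0$. The algorithm is *jointly* private if the inequality holds with $o_t$ removed from the sequence.

**Private counters.** We use the binary tree mechanism.

**Lemma 2.2** ([10, 12]). *There is an online mechanism that releases estimates of all prefix sums of a stream in $[0,1]^T$ and is $\varepsilon$-DP with respect to changing one entry. Its errors do not depend on the stream. With probability at least $1-T^{-3}$, they are all $O(\log^3(T)/\varepsilon)$.*

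## 3 Restart-based Reduction for Non-stationary Environments

Section 3.1 states the reduction and its guarantee. Section 3.2 proves privacy and bounds the alarms, and Section 3.3 bounds the regret.

### 3.1 The Algorithm

**Definition 3.1.** An algorithm is *$(a,b)$-stable* if, for every sequence $M_{1:T}$, with probability at least $1-T^{-3}$,
$$\sum_{t\le n}\big(f_t^*-f_t(\pi_t)\big)\le\sqrt{an}+b+n\,\omega([n])\qquad\text{for all }n\le T.$$

Stability is preserved when $a$ and $b$ increase. We assume $a\ge C\log T$ and $b\ge C\log^3(T)/\varepsilon$ for a large constant $C$. Define
$$R(n)=2(\sqrt{an}+b),\qquad\rho(n)=R(n)/n.$$
Then $R$ increases, $\rho$ decreases, $\rho(1)\ge4$, and
$$\sqrt2\,\rho(2n)\le\rho(n)\le2\rho(2n),\qquad\rho(n)R(n)\le8a+\frac{8b^2}n\le8a+4b\rho(n).\tag{1}$$

A fresh copy of a stable algorithm, run for $n$ rounds, measures the optimal value to accuracy $\rho(n)$ at cost $R(n)$. Suppose we spend regret $\gamma$ per round on such measurements at each scale. A change of size $\Delta$ then costs about $(a+b\Delta)/\gamma$ before it is noticed. Algorithm 1 adds $a+b\Delta$ to a running total at each alarm and chooses $\gamma$ to balance the two costs.

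> **Algorithm 1: Private restarts with weighted alarms**
>
> **Input:** an $(a,b)$-stable algorithm $\mathcal B$, privacy parameter $\varepsilon$, budget $B\ge\sqrt{aT}+b$.
>
> 1. Set $W=B^2/T$.
> 2. Start an *epoch* at the next round $t_0$. Set $\gamma=\sqrt{W/T}$ and $p_j=\min\{1,\gamma/\rho(2^j)\}$. Let $J$ be the least $j\ge0$ with $p_j=1$.
> 3. For $0\le j\le J$, the *level-$j$ blocks* are the intervals $[t_0+k2^j,\,t_0+(k+1)2^j)$, $k\ge0$. Select each independently with probability $p_j$. Give each selected block its own copy of $\mathcal B$ and its own $(\varepsilon/2)$-DP counter. *Assign* every round to the shortest selected block that contains it.
> 4. For $t=t_0,t_0+1,\dots,T$:
>    - Let the copy to which $t$ is assigned play, and pass $r_t$ to its counter.
>    - Let $n$ be the number of rounds this copy has now played. Set $\rho_t=\rho(n)$, and let $\hat r_t$ be the counter's value divided by $n$.
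>    - If $|\hat r_t-\hat r_s|>2\rho_t+2\rho_s$ for some $s\in[t_0,t)$, raise an *alarm of size* $\rho_t$: add $a+b\rho_t$ to $W$, discard all blocks, and go to step 2.

Only $O(\log T)$ copies are alive at any time. The test needs only the running maximum of $\hat r_s-2\rho_s$ and the running minimum of $\hat r_s+2\rho_s$.

**Theorem 3.2 (Private Stable Regret $\Rightarrow$ Private Dynamic Regret).** *If $\mathcal B$ is $(\varepsilon/2)$-DP, then Algorithm 1 is $\varepsilon$-DP. The same holds for joint privacy. For every sequence of environments,*
$$\mathrm{DR}=O(\log^2T)\cdot\left(B+\min\{\sqrt{aST},(aV)^{1/3}T^{2/3}\}+\sqrt{bVT}+\frac{bT\min\{V,1\}}B\right).$$

The proof uses the deterministic quantities
$$\bar N=\min\{S,\,6(V^2T/a)^{1/3}\},\qquad\bar\gamma=\sqrt{\frac{B^2/T+a\bar N+4bV}T},\qquad\Gamma=\bar\gamma T+\frac{bT\min\{V,1\}}B.$$
Since $B\le\bar\gamma T\le B+\sqrt{a\bar NT}+2\sqrt{bVT}$, it suffices to show that $\mathrm{DR}=O(\Gamma\log^2T)$. This is trivial if $\bar\gamma>1$, so the regret analysis assumes $\bar\gamma\le1$, and hence $B\le T$. Every epoch has $\gamma\ge B/T\ge\rho(T)/2\ge\rho(4T)$, so there are $O(\log T)$ levels.

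### 3.2 Privacy and the Size of the Alarms

**Lemma 3.3.** *The privacy claims of Theorem 3.2 hold.*

*Proof.* Fix $z,z'$ that differ at $t$, and fix an event $O$ about the outputs. In the joint case, omit $o_t$ from all outputs below. For $s\le t$, let $E_s$ be the event that the epoch containing $t$ starts at $s$.

The execution before round $s$ has the same law under $z$ and $z'$. Condition on such an execution after which an epoch starts at $s$, and on the blocks selected for that epoch. This determines the copy to which $t$ is assigned and all the rounds assigned to that copy. Let the copy run on all these rounds, ignoring alarms. Let $Y$ be its outputs and $Z$ the values of its counter.

The laws of $Y$ under $z$ and $z'$ are within a factor $e^{\varepsilon/2}$. Given $Y$, all the copy's rewards except $r_t$ are determined, and they agree under $z$ and $z'$. The two conditional laws of $Z$ are therefore mixtures of counter laws on streams that differ only in $r_t$, so they are also within a factor $e^{\varepsilon/2}$. Hence $(Y,Z)$ is $\varepsilon$-DP.

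The indicator of $O\cap E_s$ is a randomized function of $(Y,Z)$ and the users other than $t$. Indeed, alarms depend only on counters, and no other copy in this epoch sees $z_t$. If the epoch ends before $t$, the indicator is zero. Otherwise all later epochs start after $t$. Thus $\mathbb P_z[O\cap E_s]\le e^\varepsilon\mathbb P_{z'}[O\cap E_s]$, and we sum over $s$. ∎

Let $\bar r_t$ be the true average reward that $\hat r_t$ estimates.

**Lemma 3.4.** *There is an event $G$ with $\mathbb P[G^c]\le3T^{-2}$ on which the following holds for every $t$. If an interval $I$ contains all the rounds played so far by the copy active at $t$, then*
$$|\hat r_t-\bar r_t|\le\rho_t\qquad\text{and}\qquad|\hat r_t-f_s^*|\le\rho_t+2\omega(I)\quad\text{for all }s\in I.$$

*Proof.* Consider a copy whose first round is $u$. Condition on the history before $u$ and on the selected blocks of its epoch. The copy then faces a fixed sequence of environments and fresh users. With probability at least $1-3T^{-3}$, three bounds hold after each number $n$ of its rounds:

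- the stability bound of Definition 3.1;
- its rewards sum to within $\sqrt{an}$ of the sum of their conditional means, by Azuma's inequality;
- its counter errs by at most $b$, by Lemma 2.2.

These give the first claim. They also place $\hat r_t$ within $\rho_t+\omega(I)$ of the average of $f^*$ over the copy's rounds, and that average is within $\omega(I)$ of $f_s^*$. A union bound over $u$ finishes the proof. ∎

Let $N$ be the number of alarms. Let $\gamma_e$ be the value of $\sqrt{W/T}$ after $e-1$ alarms, let $\Delta_e$ be the size of alarm $e$, and put $w_e=a+b\Delta_e$. Define $h(\gamma)=a/\gamma+b$.

**Lemma 3.5.** *On $G$, we have $\gamma_e\le\bar\gamma$ for all $e\le N+1$, and*
$$\sum_{e\le N}\frac{w_e}{\gamma_e}\le4\Gamma,\qquad\sum_{e\le N+1}h(\gamma_e)\le10\Gamma.$$

*Proof.* Suppose that epoch $e$ occupies the interval $I_e$ and ends with an alarm at $t$ caused by round $s$. Lemma 3.4 gives
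$$2\rho_t+2\rho_s<|\hat r_t-\hat r_s|\le\rho_t+\rho_s+4\omega(I_e),$$
so $\Delta_e<4\omega(I_e)$. The epochs are disjoint, and therefore
$$N\le S,\qquad\sum_e\Delta_e\le4V,\qquad\Delta_e<4\min\{V,1\}.$$

Since $\Delta_e<4\le\rho(1)$, this epoch has $J\ge1$. Hence $\Delta_e\ge\rho(2^J)\ge\rho(2^{J-1})/2>\gamma_e/2$. Also $\gamma_e\ge\sqrt{ae/T}$, because $B^2/T\ge a$. It follows that
$$4V\ge\tfrac12\sum_{e\le N}\sqrt{ae/T}\ge\tfrac13N^{3/2}\sqrt{a/T}.$$
So $N\le\bar N$, which gives $\gamma_e\le\bar\gamma$ for all $e\le N+1$.

Next, $w_e=T(\gamma_{e+1}^2-\gamma_e^2)\le2T\gamma_{e+1}(\gamma_{e+1}-\gamma_e)$. Telescoping, and using $\gamma_1=B/T$ and $aT/B\le B$,
$$\sum_e\frac{w_e}{\gamma_e}=\sum_e\frac{w_e}{\gamma_{e+1}}+\sum_ew_e\Big(\frac1{\gamma_e}-\frac1{\gamma_{e+1}}\Big)\le2\bar\gamma T+\frac{(a+4b\min\{V,1\})T}B\le4\Gamma.$$
Finally, $h(\gamma_e)\le2w_e/\gamma_e$ for $e\le N$, and $h(\gamma_{N+1})\le h(\gamma_1)\le2B\le2\Gamma$. ∎

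### 3.3 Dynamic Regret

If $t$ lies in an epoch that starts at $t_0$, define
$$U_t=\min\Big\{1,\ \min_{t_0\le s<t}(\hat r_s+2\rho_s)\Big\}.$$
This value is determined before round $t$, does not increase within an epoch, and is nonnegative on $G$. We first show that the learner earns nearly $U_t$.

**Lemma 3.6.** $\mathbb E\big[\mathbf 1_G\sum_t(U_t-r_t)\big]=O(\Gamma\log^2T)$.

*Proof.* Assume $G$, and consider a copy that plays the rounds $t_1<\dots<t_n$. If $n\ge3$, no alarm was raised at $t_{n-1}$. So for $2\le i\le n-1$,
$$U_{t_i}\le\hat r_{t_{i-1}}+2\rho(i-1)\le\hat r_{t_{n-1}}+4\rho(i-1)+2\rho(n-1)\le\bar r_{t_{n-1}}+7\rho(i-1).$$
Since $U_{t_1},U_{t_n}\le1$, for every $n$ we obtain
$$\sum_{i\le n}(U_{t_i}-r_{t_i})\le2+7\sum_{k\le n}\rho(k)=O(R(n)\log T).$$
It now suffices to fix a level $j$ and show that the sum of $R(2^j)$ over the selected level-$j$ blocks that begin within their epoch, multiplied by $\mathbf 1_G$, has expectation $O(\Gamma)$.

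Consider the first level-$j$ block of each epoch $e$. On $G$ we have $\gamma_e\le1<\rho(1)$, so $J\ge1$ and $\rho(2^j)\ge\gamma_e/2$. By (1), $R(2^j)\le16h(\gamma_e)$. These blocks contribute $O(\Gamma)$ by Lemma 3.5.

Every other block follows a complete level-$j$ block of the same epoch, so at most $T/2^j$ of them begin. Whether such a block is selected is independent of the history before it. Its expected contribution is thus $p_jR(2^j)\le\gamma2^j$. We need only count blocks with $\gamma\le\bar\gamma$, a condition known when the block begins. They contribute at most $\bar\gamma T$ in expectation. ∎

Next we show that $U_t$ is rarely far below the optimal value. The time spent missing a change is charged to an alarm of at least comparable size.

**Lemma 3.7.** $\mathbb E\big[\mathbf 1_G\sum_t(f_t^*-U_t)\big]=O(\Gamma\log T)$.

*Proof.* **Segments.** Partition $[T]$ greedily into maximal intervals $I$ with $\omega(I)\le\bar\gamma$, called segments. Their number satisfies $m\le1+\min\{S,V/\bar\gamma\}$. This implies $m-1\le\bar N$, because if $\bar N<S$ then $\bar\gamma\ge(aV/T)^{1/3}$ and so $V/\bar\gamma\le\bar N$. Hence
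$$m\,h(\bar\gamma)\le2B+(a\bar N+bV)/\bar\gamma\le3\Gamma.$$
A *piece* is a nonempty intersection of a segment and an epoch. There are at most $m+N$ pieces. By Lemma 3.5, on $G$,
$$(m+N)\,h(\bar\gamma)\le13\Gamma.\tag2$$

Let $v_t$ be the value of $f^*$ in the first round of the segment containing $t$, and let $g_t=v_t-U_t$. Then $f_t^*-U_t\le g_t+\bar\gamma$, and $g_t$ is nondecreasing within each piece.

Write $\sigma_j=\rho(2^j)$ and $\mathcal J=\{j:10\bar\gamma\le\sigma_j\le1\}$, so that $|\mathcal J|=O(\log T)$. On $G$ we have $g_t\le1$. If $g_t>140\bar\gamma$, the least $j$ with $7\sigma_j<g_t$ satisfies $g_t\le14\sigma_j$ and lies in $\mathcal J$. Therefore
$$g_t\le140\bar\gamma+14\sum_{j\in\mathcal J}\sigma_j\mathbf 1\{g_t>7\sigma_j\}.\tag3$$

**Exposed blocks.** Fix $j\in\mathcal J$. Call a level-$j$ block *exposed* if it begins at a round $t$ of its epoch, it lies inside a segment, its epoch has $\gamma\le\bar\gamma$, and $g_t>7\sigma_j$. This is determined by the history before $t$. Let $X_j$ be the number of exposed blocks.

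Within a piece, the rounds with $g_t>7\sigma_j$ form an interval. On $G$, all but $2\cdot2^j$ of them lie in exposed blocks. By (1), $R(2^j)\le4h(\bar\gamma)$. So (2) gives, on $G$,
$$\sigma_j\,\#\{t:g_t>7\sigma_j\}\le R(2^j)\big(X_j+2(m+N)\big)\le R(2^j)X_j+O(\Gamma).\tag4$$

Call an exposed block a *hit* if it is selected and at least half of its rounds are assigned to it. This depends only on the selection of the block and its sub-blocks, which is independent of the history before the block. By (1), the expected fraction of the block covered by shorter selected blocks is at most
$$\sum_{i<j}p_i\le\frac{\gamma}{(\sqrt2-1)\sigma_j}\le\frac14.$$
By Markov's inequality, an exposed block is a hit with conditional probability at least $p_j/2=\gamma/(2\sigma_j)$. Using (1) again,
$$\mathbb E[R(2^j)X_j]\le\mathbb E\sum_{\text{hits}}\frac{2\sigma_jR(2^j)}\gamma\le16\,\mathbb E\sum_{\text{hits}}\frac{a+b\sigma_j}\gamma,\tag5$$
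where $\gamma$ is the parameter of the hit's epoch.

**On $G$, every hit contains an alarm of size at least $\sigma_j$.** Suppose that a hit beginning at $t$ contains no alarm. Its copy then reaches $n\ge2^{j-1}$ rounds at some time $t'$ in the block, and $\rho_{t'}\le2\sigma_j$. Apply Lemma 3.4 with $I$ equal to the segment:
$$\hat r_{t'}-2\rho_{t'}\ge v_t-3\rho_{t'}-2\bar\gamma\ge v_t-7\sigma_j>U_t.$$
Since $U_t<v_t\le1$, we have $U_t=\hat r_s+2\rho_s$ for an earlier round $s$ of the epoch. So an alarm is raised at $t'$, a contradiction.

Because the hit is selected, each of its rounds is assigned to a block of level at most $j$. The copy that raises the alarm has therefore played at most $2^j$ rounds, and the alarm has size at least $\sigma_j$.

**Conclusion.** On $G$, each epoch contains at most one level-$j$ hit, and an epoch $e$ with a hit has $a+b\sigma_j\le w_e$. The last sum in (5) is then at most $4\Gamma$ by Lemma 3.5. Off $G$, that sum has at most $T$ terms, each at most $(a+b)T/B\le2T$, so it contributes $O(1)$ in expectation. Thus $\mathbb E[R(2^j)X_j]=O(\Gamma)$. Combining this with (3) and (4) proves the lemma. ∎

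*Proof of Theorem 3.2.* Privacy is Lemma 3.3. Write $f^*_t-r_t=(f^*_t-U_t)+(U_t-r_t)$ and apply Lemmas 3.6 and 3.7. The event $G^c$ contributes at most $T\,\mathbb P[G^c]=O(1)$. ∎

## 4 Upper Bounds for Bandits and Reinforcement Learning

In a linear bandit, the arms form a finite set $\mathcal X\subset\mathbb R^d$, rewards lie in $[0,1]$, and $f_t(x)=\langle\theta_t,x\rangle$. The $K$-armed problem is the case $\mathcal X=\{e_1,\dots,e_K\}$.

**Theorem 4.1 (Upper Bound for Linear Bandits).** *Let $\kappa=d\log(2|\mathcal X|)$ and $B\ge\sqrt{\kappa T}+\kappa/\varepsilon$. There is an $\varepsilon$-DP algorithm, not depending on $S$ or $V$, with*
$$\mathrm{DR}=\tilde O\left(B+\min\{\sqrt{\kappa ST},(\kappa V)^{1/3}T^{2/3}\}+\sqrt{\frac{\kappa VT}\varepsilon}+\frac{\kappa T\min\{V,1\}}{\varepsilon B}\right).$$

The base algorithm is private phased elimination, as in [7, 23]. We use the importance-weighted estimator that is standard for adversarial linear bandits, so that drift is not amplified by the dimension.

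**Lemma 4.2.** *There is an $(\varepsilon/2)$-DP linear bandit algorithm that is $(\tilde O(\kappa),\tilde O(\kappa/\varepsilon))$-stable for $D(M,M')=\min\{1,18\|f_M-f_{M'}\|_\infty\}$.*

*Proof.* Every finite set in $\mathbb R^d$ carries a distribution, supported on at most $q=O(d\log2d)$ points, whose second moment matrix $\Sigma$ satisfies $x^\top\Sigma^{-1}x\le2d$ on the set [17, Section 4]. The inverse is taken on the span of the set, and we may take $q\ge d$. Mix this distribution equally with the uniform distribution on its support. The result, which we call the design, has weights at least $1/(2q)$ and satisfies $x^\top\Sigma^{-1}x\le4d$.

Let $\iota=\log(|\mathcal X|T)$ and $\mathcal X_1=\mathcal X$. In phase $k\ge1$, pull
$$n_k=\big\lceil C(d\iota4^k+\sqrt{qd}\,\iota2^k/\varepsilon)\big\rceil$$
independent draws from the design on $\mathcal X_k$. For each support point $y$, let $Y_y$ be its total reward in the phase plus independent $\mathsf{Laplace}(2/\varepsilon)$ noise. With $c_x(y)=x^\top\Sigma^{-1}y$, set
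$$\hat f_k(x)=\frac1{n_k}\sum_yc_x(y)Y_y,\qquad\mathcal X_{k+1}=\Big\{x\in\mathcal X_k:\hat f_k(x)\ge\max_{\mathcal X_k}\hat f_k-4\cdot2^{-k}\Big\}.$$
Given the draws, one user changes one of the sums by at most $1$. The algorithm is therefore $(\varepsilon/2)$-DP.

Given $\mathcal X_k$, the variables $c_x(o_t)r_t$ of phase $k$ are independent and have means $f_t(x)$. Their absolute values and second moments are at most $4d$. Also $\sum_yc_x(y)^2\le8qd$. Apply Bernstein's inequality to these variables and to the weighted Laplace noise, and take a union bound. For large $C$, with probability at least $1-T^{-3}$, every $\hat f_k(x)$ is within $2^{-k}$ of the average of $f_t(x)$ over phase $k$.

Assume this event, fix $n$, and let $\xi=\max_{s,t\le n}\|f_s-f_t\|_\infty$. In a phase completed by round $n$ with $2^{-k}\ge\xi$, the estimates are within $2\cdot2^{-k}$ of $f_1$. By induction, a maximizer of $f_1$ survives each such phase, and every survivor is $8\cdot2^{-k}$-optimal for $f_1$.

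The active sets are nested, so an arm pulled in phase $k$ by round $n$ is $16\max\{2^{-k},\xi\}$-optimal for $f_1$. Its regret in that round is at most $16\cdot2^{-k}+\min\{1,18\xi\}$. Finally, summing over the $O(\log T)$ phases,
$$\sum_k2^{-k}\min\{n,n_k\}=O\big(\sqrt{d\iota n}+\sqrt{qd}\,\iota\log(T)/\varepsilon\big).\qquad∎$$

*Proof of Theorem 4.1.* Apply Theorem 3.2 to Lemma 4.2 with budget $\max\{B,\sqrt{aT}+b\}=\tilde O(B)$. The pseudometric of Lemma 4.2 preserves $S$ and multiplies $V$ by at most $18$. ∎

**Corollary 4.3 (Upper Bound for $K$-armed Bandits).** *For every $B\ge\sqrt{KT}+K/\varepsilon$, there is an $\varepsilon$-DP algorithm $\mathcal A_B$ such that, for all $V\le S$,*
$$\mathrm{DR}_{\mathcal A_B}(S,V)=\tilde O\left(B+\Phi(S,V)+\frac{KT\min\{V,1\}}{\varepsilon B}\right).$$
*The choice $B=\sqrt{KT}+K/\varepsilon+\sqrt{KT\min\{V,1\}/\varepsilon}$ gives $\tilde O(\Phi(S,V))$. This choice is the same for all $V\ge1$.*

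If we only count changes, the base algorithm needs no tolerance to drift.

**Corollary 4.4 (Upper Bound for Piecewise Stationary Problems).** *Suppose that for each $n\le T$ there is a (jointly) $(\varepsilon/2)$-DP algorithm that, in every stationary environment, has $\sum_{t\le n}(f^*_t-f_t(\pi_t))\le\sqrt{an}+b$ with probability at least $1-T^{-4}$. Then there is a (jointly) $\varepsilon$-DP algorithm with dynamic regret $\tilde O\big(\sqrt{(a+b+1/\varepsilon)(S+1)T}\big)$, where $S$ is the unknown number of changes of environment.*

*Proof.* Run the given algorithms one after another with horizons $1,2,4,\dots$, and take $D(M,M')=\mathbf 1\{M\ne M'\}$. The result is $(O(a),O(b\log T))$-stable: the stationary guarantee applies before the first change, and afterwards Definition 3.1 allows regret $n$. Increase these parameters to $a',b'$ as Section 3.1 requires. If $b'>T$, the claim is trivial. Otherwise apply Theorem 3.2 with $V=S$ and $B=2\sqrt{(a'+b')T}$. ∎

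For example, consider episodic MDPs with $Q$ states, $A$ actions and horizon $H$. Qiao and Wang [21] give a jointly $\varepsilon$-DP algorithm whose regret over $n$ episodes is $\tilde O(\sqrt{QAH^3n}+Q^2AH^3/\varepsilon)$ with high probability. Applying Corollary 4.4 to the rewards divided by $H$ gives dynamic regret $\tilde O\big(QH^2\sqrt{A(S+1)T/\varepsilon}\big)$ over $T$ episodes. Both the rewards and the transitions may change.

## 5 Lower Bounds for Private Non-stationary Bandits

In this section $K\ge2$, and $\mathcal A$ is $(\varepsilon,\delta)$-DP with $\delta\le1/(16T)$. All rewards $z_t(i)$ are independent Bernoulli variables. Let $N_{i,I}$ be the number of pulls of arm $i$ in the set of rounds $I$.

### 5.1 Lower Bounds for Known Amounts of Change

The first lemma says that a private learner needs about $1/(\varepsilon\Delta)$ pulls of an arm to react to a change of size $\Delta$, however it times those pulls.

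**Lemma 5.1.** *Let $\mathbb P_\theta$ be the law of the interaction when arm $i$ has mean $\theta$ throughout $I$ and all other means are fixed. For all $k\ge0$ and $\theta,\theta'\in[0,1]$,*
$$\big|\mathbb P_\theta[N_{i,I}\le k]-\mathbb P_{\theta'}[N_{i,I}\le k]\big|\le|\theta-\theta'|\,(2\varepsilon k+\delta|I|).$$

*Proof.* Let $E=\{N_{i,I}\le k\}$. Its probability is multilinear in the means, so
$$\frac d{d\theta}\mathbb P_\theta[E]=\sum_{t\in I}\big(\mathbb P_\theta[E\mid z_t(i)=1]-\mathbb P_\theta[E\mid z_t(i)=0]\big).$$
The learner sees $z_t(i)$ only if $o_t=i$. Hence the probability of $E\cap\{o_t\ne i\}$ does not depend on $z_t(i)$, and the term for round $t$ equals $x_1-x_0$, where $x_c=\mathbb P_\theta[E,\,o_t=i\mid z_t(i)=c]$. Privacy, averaged over the other rewards, gives
$$|x_1-x_0|\le(e^\varepsilon-1)\min\{x_0,x_1\}+\delta\le2\varepsilon\,\mathbb P_\theta[E,\,o_t=i]+\delta.$$
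Summing over $t$ bounds the absolute value of the derivative by $2\varepsilon\,\mathbb E_\theta[N_{i,I}\mathbf 1_E]+\delta|I|\le2\varepsilon k+\delta|I|$. ∎

Fix $\Delta\in(0,1/2]$. The *default* means are $1/2$ for arm $1$ and $1/2-\Delta$ for the other arms. To *raise* an arm $i\ne1$ is to change its mean to $1/2+\Delta$.

**Lemma 5.2.** *Fix an interval of $n$ rounds, the means before it, and an integer $L$ with $1/(16\varepsilon\Delta)\le L\le n$. At least one of the following holds.*

1. *Under the default means, the expected regret in the interval is at least $Kn/(512\varepsilon L)$.*
2. *There are an arm and a window of $L$ consecutive rounds in the interval such that raising this arm in the window, with default means otherwise, causes expected regret at least $\Delta L/4$ in the window.*

*Proof.* Let $k=1/(32\varepsilon\Delta)$, and choose $\lfloor n/L\rfloor$ disjoint windows. Suppose that under the default means $\mathbb EN_{i,I}\ge k/4$ for every window $I$ and every $i\ne1$. The regret is then at least $\Delta(K-1)\lfloor n/L\rfloor k/4\ge Kn/(512\varepsilon L)$.

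Otherwise, by Markov's inequality, some pair $(i,I)$ has $\mathbb P[N_{i,I}\le k]\ge3/4$. Raise arm $i$ in $I$. By Lemma 5.1, this probability drops by at most $2\Delta(2\varepsilon k+\delta T)\le3/16$. So with probability at least $1/2$, the learner pulls other arms in at least $L-k\ge L/2$ rounds of $I$. Each such pull has regret at least $\Delta$. ∎

**Theorem 5.3 (Lower Bound on Expected Dynamic Regret).** *For all integers $0\le S<T$ and all $0\le V\le S$,*
$$\mathrm{DR}_{\mathcal A}(S,V)=\Omega(\min\{T,\Phi(S,V)\}).$$

*Proof.* It suffices to treat the terms of $\Phi$ separately, each capped at $T$.

**The term $K/\varepsilon$.** Give every arm mean $1/2$. Some arm $i$ has $\mathbb EN_{i,[T]}\le T/K$. With $k=3T/(2K)\le3T/4$, Markov's inequality gives $\mathbb P[N_{i,[T]}\le k]\ge1/3$. Increase the mean of this arm, in all rounds, by $\Delta=\min\{1/2,K/(36\varepsilon T)\}$. By Lemma 5.1, the probability remains at least $1/3-1/12-1/32\ge1/5$. This stationary instance has regret at least $\Delta T/20=\Omega(\min\{T,K/\varepsilon\})$. From now on we may assume $T\ge K$.

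**The non-private terms.** We use the following bound from [5]. For $n\ge K$, every algorithm has regret $\Omega(\sqrt{Kn})$ over $n$ rounds on some instance in which one arm has mean $1/2+\frac14\sqrt{K/n}$ and the others have mean $1/2$. Take
$$m=\min\Big\{1+\big\lfloor\min\{S,(V^2T/K)^{1/3}\}\big\rfloor,\ \lfloor T/K\rfloor\Big\},\qquad n=\lfloor T/m\rfloor.$$
Choose such an instance for each of $m$ consecutive intervals of length $n$ in turn, treating the earlier interaction as internal randomness of the learner. Keep the last means until round $T$. Later choices do not affect earlier regret. There are at most $m-1\le S$ changes, and the variation is at most $\frac{m-1}4\sqrt{2Km/T}\le V$. The regret is $\Omega(\sqrt{KmT})$, as required.

**The term $\sqrt{KVT/\varepsilon}$.** We may decrease $V$ so that $V\le\varepsilon T/(8K)$, since the term is already $\Omega(T)$ at that value. If now $V<8K/(\varepsilon T)$, the term is $O(\min\{T,K/\varepsilon\})$ and is covered above. Otherwise set
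$$m=\lceil V/2\rceil,\qquad\Delta=\frac V{4m},\qquad n=\lfloor T/m\rfloor.$$
We have $VT\ge8m^2K/\varepsilon$. For $m=1$ this is the lower bound on $V$. For $m\ge2$ it follows from $m\le V\le\varepsilon T/(8K)$. Hence $n\ge T/(2m)\ge K/(\varepsilon\Delta)$, and $L=\lceil\sqrt{Kn/(\varepsilon\Delta)}\rceil$ is admissible in Lemma 5.2. Either alternative of that lemma gives regret $\Omega(\sqrt{Kn\Delta/\varepsilon})$.

Apply the lemma to $m$ consecutive intervals in turn. If an arm is raised in the last interval, leave it raised until round $T$. The instance has at most $2m-1\le\lceil V\rceil\le S$ changes and variation at most $4m\Delta=V$. Its regret is
$$\Omega\big(m\sqrt{Kn\Delta/\varepsilon}\big)=\Omega\big(\sqrt{KVT/\varepsilon}\big).\qquad∎$$

The best arm switches at most $S$ times in these instances. Taking $V=S$ therefore also gives a lower bound of $\Omega(\min\{T,\sqrt{KST/\varepsilon}\})$ for private adversarial bandits that compete with arm sequences having $S$ switches.

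### 5.2 Lower Bounds for Unknown Amounts of Change

**Theorem 5.4 (Price of Adaptation).** *If $B\ge K/\varepsilon$ and $\mathrm{DR}_{\mathcal A}(0,0)\le B$, then for every $v\in(0,1]$,*
$$\mathrm{DR}_{\mathcal A}(1,v)=\Omega\left(\frac{KTv}{\varepsilon B}\right).$$

*Proof.* Let $\Delta=v/2$ and $L=\lfloor KT/(1024\varepsilon B)\rfloor\le T$. If $L<1/(16\varepsilon\Delta)$, then $KTv/(\varepsilon B)\le1024v(L+1)=O(1/\varepsilon)$. This quantity is also at most $T$, so the claim follows from Theorem 5.3.

Otherwise apply Lemma 5.2 to the whole horizon. Its first alternative would give regret at least $2B$ on a stationary instance, so the second holds. Leave the arm raised after the window. The instance has at most one change, of size $v$, and regret at least $vL/8=\Omega(KTv/(\varepsilon B))$. ∎

**Corollary 5.5 (Optimality for All $S$ and $V$).** *For every algorithm $\mathcal A$ as above, there is a $B$ such that the $\varepsilon$-DP algorithm $\mathcal A_B$ satisfies*
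$$\mathrm{DR}_{\mathcal A_B}(S,V)=\tilde O\big(\mathrm{DR}_{\mathcal A}(S,V)\big)\qquad\text{for all }0\le V\le S<T.$$

*Proof.* Take $B=\mathrm{DR}_{\mathcal A}(0,0)+\sqrt{KT}+K/\varepsilon$. If $\Phi(S,V)\ge T$, then $\mathrm{DR}_{\mathcal A}(S,V)=\Omega(T)$ and there is nothing to prove. Otherwise, Theorem 5.3 and the inequality $\mathrm{DR}_{\mathcal A}(0,0)\le\mathrm{DR}_{\mathcal A}(S,V)$ give $B+\Phi(S,V)=O(\mathrm{DR}_{\mathcal A}(S,V))$. The remaining term of Corollary 4.3 vanishes when $V=0$. When $V>0$, it is $O(\mathrm{DR}_{\mathcal A}(S,V))$ by Theorem 5.4 with $v=\min\{V,1\}$. ∎

## 6 Discussion

Up to logarithmic factors, we have characterized the worst-case guarantees that a private $K$-armed bandit algorithm can achieve across all amounts of change. Three questions remain.

**Joint privacy.** Lemma 5.1 uses the fact that the event $o_t=i$ is visible. Our upper bounds hold under joint privacy, but our lower bounds do not apply there. Hidden exploration may lower the cost, as it does in stationary bandits [29].

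**Large action sets and MDPs.** Theorem 4.1 is tight in the worst case over action sets of size polynomial in $d$, since these include the $d$-armed problem. We do not know the optimal privacy term for exponentially large action sets or for reinforcement learning.

**Finer measures of change.** Without privacy, the regret can be bounded in terms of the changes of the best arm alone [4, 20], and sharper rates are possible for smooth drift [8]. The corresponding private rates are open, as are the exact logarithmic factors in our bounds.

## References

1. H. Asi, V. Feldman, S. Kale, T. Koren, M. Singhal, K. Talwar. A few experts suffice: Near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.
2. H. Asi, V. Raman, A. Saha. Tracking the best expert privately. arXiv:2503.09889, 2025.
3. H. Asi, V. Raman, K. Talwar. Faster rates for private adversarial bandits. arXiv:2505.21790, 2025.
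4. Y. Abbasi-Yadkori, A. György, N. Lazić. A new look at dynamic regret for non-stationary stochastic bandits. arXiv:2201.06532, 2022.
5. P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
6. P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
7. A. Azize, D. Basu. When privacy meets partial information: A refined analysis of differentially private bandits. *NeurIPS*, 2022.
8. S. Jia, Q. Xie, N. Kallus, P. Frazier. Smooth non-stationary bandits. *ICML*, 2023.
9. O. Besbes, Y. Gur, A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*, 2014.
10. T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.
11. Y. Chen, C.-W. Lee, H. Luo, C.-Y. Wei. A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free. *COLT*, 2019.
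12. C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
13. P. Gajane. Local differential privacy for sequential decision making in a changing environment. arXiv:2301.00561, 2023.
14. A. Garivier, E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.
15. A. Goldenshluger, A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*, 1997.
16. V. Karwa, S. Vadhan. Finite sample differentially private confidence intervals. *ITCS*, 2018.
17. T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
18. O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.
19. G. Margulis. Probabilistic characteristics of graphs with large connectivity. *Problemy Peredachi Informatsii*, 1974.
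20. J. Suk, S. Kpotufe. Tracking most significant arm switches in bandits. *COLT*, 2022.
21. D. Qiao, Y.-X. Wang. Near-optimal differentially private reinforcement learning. *AISTATS*, 2023.
22. L. Russo. On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete*, 1981.
23. T. Sajed, O. Sheffet. An optimal private stochastic-MAB algorithm based on an optimal private stopping rule. *ICML*, 2019.
24. R. Shariff, O. Sheffet. Differentially private contextual linear bandits. *NeurIPS*, 2018.
25. S. Shekhar, A. Ramdas. Reducing sequential change detection to sequential estimation. *ICML*, 2024.
26. G. Vietri, B. Balle, A. Krishnamurthy, Z. S. Wu. Private reinforcement learning with PAC and regret guarantees. *ICML*, 2020.
27. C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.
28. Best-of-both-worlds bandits under global differential privacy. arXiv:2612.34531.
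29. The price of joint differential privacy in bandits. arXiv:2612.44592.
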